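# Delay-Optimal Offloading with Many Heterogeneous Local Servers: The Slow-Server Conjecture Holds When the Cloud Is Fast Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an offloading system in which one queue feeds a cloud server and $m$ local servers of arbitrary speeds. Arrivals are Poisson, service times are exponential, and each job runs on a single server without interruption. The slow-server conjecture asserts that average delay is minimized by a threshold policy, which starts the fastest idle local server exactly when the backlog is large enough. We prove the conjecture whenever the cloud is at least $Cm^3$ times faster than the fastest local server, where $C$ is an absolute constant. The result holds at every stable arrival rate and places no restriction on the ratios of the local speeds. Under the same condition, we determine every threshold to within $O(m)$ jobs by an explicit one-dimensional formula, uniformly in the load and the speeds. The proof compares marginal costs with those of a pooled queue and needs no convexity or submodularity of the value function.

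## I. Introduction

Inference for large models is increasingly shared between a data center and smaller machines near the user. A site may own many such machines, of different generations, each much slower than its cloud allocation. Starting a job locally shortens the queue, but that job may still be running long after the cloud has emptied. A controller must decide, for each machine, how much backlog justifies this risk.

Jeff and Modiano [1] analyze static randomized assignment between one local server of rate $\mu_0$ and a cloud that is $K$ times faster. They find that an optimal pair of service modes is all-or-nothing: one mode is entirely remote and the other entirely local. With this pair, the optimal assignment *breaks away* from the cloud once the arrival rate exceeds $(K-\sqrt K)\mu_0$. In [2] they consider queue-dependent assignment with one local server and obtain a switching structure, subject to a monotonicity conjecture. They also note that dynamic all-or-nothing offloading is the classical *slow-server problem*.

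For one slow server, Lin and Kumar [3] proved in 1984 that a threshold policy is optimal. Other proofs appear in [4], [5]. For several slow servers, the threshold structure is known without arrivals [6], for sufficiently small arrival rates [7], and in a variant with an infinite supply of secondary jobs [8]. Two published proofs of the general case were found to be incomplete [9], and Koole [10] lists it as a fundamental open problem. Recently, Wang et al. [11] settled the case of two identical slow servers. We know of no earlier result that covers arbitrarily many distinct speeds at all loads.

We obtain such a result for the regime that motivates offloading, in which the speed ratio $K$ between the cloud and the fastest local server is large. Theorem 3 shows that a threshold policy minimizes long-run average delay at every stable load once $K\ge Cm^3$. Thresholds can depend on which other servers are busy [12]. We show that, under the same condition, this dependence amounts to at most $O(m)$ jobs, whereas the thresholds themselves are at least of order $\sqrt K$.

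The proofs in [5], [11] propagate second-order inequalities through value iteration. We use only first differences of the value function. We bound them simultaneously over all sets of busy servers, which confines each start decision to a window of $O(m)$ backlog levels. We then show that the decision cannot reverse inside that window. The view of marginal costs as solutions of optimal stopping problems is borrowed from singular control [13].

*Remark (Scope).* The constant $C$ is large and has not been optimized. The theorem therefore does not contain the results of [3] and [11], which need only $K>1$. We do not prove the conjecture for general $K$, and we do not treat modes that split a job between two servers.

Section II gives the model, and Section III introduces a pooled benchmark and the comparison tools. Section IV estimates marginal costs. Section V derives the optimal assignment strategy, and Section VI concludes.

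## II. System Model

Jobs arrive at a common queue as a Poisson process of rate $\lambda>0$. The local servers have rates $\mu_1\ge\dots\ge\mu_m>0$, and the cloud has rate $b=K\mu_1$. Service times are independent and exponential. Each server holds at most one job, and an assignment cannot be revoked. The controller sees the history of the system and may leave servers idle.

Define the total capacity and the spare capacity by
$$\mu=b+\sum_{l=1}^m\mu_l,\qquad d=\mu-\lambda .$$
We assume the stability condition $d>0$. The objective is the long-run average number of jobs, which is proportional to average delay by Little's law. For convenience we scale the holding cost to $d$ per job per unit time.

Let $N$ be the number of jobs in the system and $S$ the set of busy local servers. When some local server is idle, let $i(S)$ be the smallest index outside $S$.

**Definition 1.** A *threshold policy* never idles the cloud while a job waits. It starts a waiting job on server $i(S)$ if and only if $N\ge N^*(S)$, for given integers $N^*(S)$, and it reapplies this rule after each start.

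Throughout, we assume
$$K\ge1024\,m^2. \tag{1}$$
The symbols $C,c_1,c_2$ denote absolute constants, and $C$ may change from line to line.

### A. State Representation

We first analyze a relaxed system in which the job at the cloud may be moved to an idle local server. The optimal policy that we find never uses this freedom, so it is also optimal in the original system.

In the relaxed system, idling the cloud is never useful (Appendix B). A state is therefore a pair $(N,S)$ with $|S|\le N$, and a control replaces $S$ by a set $T\supseteq S$ with $|T|\le N$. We write $S+i$ and $S-l$ for adding and removing a server. Between controls, the generator is
$$
\begin{aligned}
\mathcal L\phi(N,S)={}&\lambda[\phi(N+1,S)-\phi(N,S)]+b\mathbf 1_{\{N>|S|\}}[\phi(N-1,S)-\phi(N,S)]\\
&+\sum_{l\in S}\mu_l[\phi(N-1,S-l)-\phi(N,S)].
\end{aligned}
$$

## III. Preliminary Analysis

### A. Pooled System

Our benchmark is the M/M/1 queue with rates $\lambda$ and $\mu$. Put $\nabla\phi(N)=\phi(N)-\phi(N-1)$ and $\nabla\phi(0)=0$. The generator of this queue is
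$$\mathcal L_0\phi(N)=\lambda\nabla\phi(N+1)-\mu\nabla\phi(N).$$
If $\phi$ depends only on $N$, then
$$\mathcal L\phi(N,S)=\mathcal L_0\phi(N)+w(N,S)\nabla\phi(N), \tag{2}$$
where $w(N,S)\ge0$ is the total rate of the idle servers, including the cloud if it is idle. In particular, $\mathcal L\phi\le\mathcal L_0\phi$ when $\phi$ is nonincreasing.

For each local server $i$, define $\psi_i$ by the recursion
$$\psi_i(0)=1,\qquad \lambda\nabla\psi_i(N+1)=\mu\nabla\psi_i(N)+\mu_i\psi_i(N).$$
The *pooled threshold* of server $i$ is
$$n_i=\text{the smallest maximizer over }N\ge0\text{ of }\ \frac{N+1-d/\mu_i}{\psi_i(N)}. \tag{3}$$
Let $\sigma_i$ be the maximum in (3), and set
$$
y_i(N)=\begin{cases}d/\mu_i+\sigma_i\psi_i(N),&N\le n_i,\\ N+1,&N\ge n_i,\end{cases}
\qquad r_i(N)=y_i(N)-N-1,\qquad
\ell_i=\frac d{\mu_i}+\sqrt{\frac{\mu}{\mu_i}} .
$$

In the pooled queue, one extra job costs $N+1$. The function $y_i$ will approximate the cost of an extra job placed on server $i$, so $r_i$ will approximate the loss from starting that server. By (1), $\ell_i\ge\sqrt K\ge32m$.

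When $i$ is fixed, we drop the subscript and write $a=\mu_i$.

**Lemma 1.** The following hold.

(a) $r(N)>0$ for $N<n$, and $r(N)=0$ for $N\ge n$.

(b) $ay(0)\ge d$ and $(a-\mathcal L_0)y\ge d$, the latter with equality for $N<n$. Consequently, for $N\ge1$, we have $(a-\mathcal L_0)r(N)\ge-a(N+1)$, with equality for $N<n$.

(c) $\ell/3\le n\le2\ell$.

(d) $0\le\nabla y(N)\le\min\{1,N/n\}$. Thus $r$ is nonincreasing and falls by at most $1$ per step. On $[0,n/2]$ it falls by at least $1/2$ per step.

(e) $r(n-k)\le k^2a(n+1)/\mu$ for $0\le k\le n$.

*Proof.* See Appendix A. ∎

### B. Optimality Equation

The next lemma collects standard facts about the relaxed system.

**Lemma 2.** There is a nonnegative function $V$, of at most quadratic growth in $N$, with the following properties. Let $\eta$ be the optimal average cost, and let $H=dN+\mathcal LV-\eta$.

(a) $H\ge0$, and $V(N,S)\le V(N,T)$ whenever $S\subseteq T$.

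(b) For every $(N,S)$ there is $T\supseteq S$ with $V(N,T)=V(N,S)$ and $H(N,T)=0$. Any stationary policy that always moves to such a $T$ is optimal.

(c) $V(N+1,S)\ge V(N,S)$.

(d) $V(N,S+i)\le V(N,S+l)$ for $i<l$ outside $S$.

*Proof.* See Appendix B. ∎

We call $(N,T)$ a *rest state* if $H(N,T)=0$. A set $T$ as in (b) is *optimal for* $(N,S)$.

### C. Marginal Costs

Define
$$
\begin{aligned}
M(N,S)&=V(N+1,S)-V(N,S),\\
Y_i(N,S)&=V(N+1,S+i)-V(N,S),\\
R_i(N,S)&=Y_i(N,S)-M(N,S),
\end{aligned}
$$
where the last two require $i\notin S$. All three are nonnegative. Starting server $i$ at $(N+1,S)$ preserves the value exactly when $R_i(N,S)=0$.

Subtracting the expressions for $H$ at two states gives
$$H(N+1,S)-H(N,S)=d+\mathcal LM-b\mathbf 1_{\{N=|S|\}}M, \tag{4}$$
$$H(N+1,S+i)-H(N,S)=d-(a-\mathcal L)Y. \tag{5}$$
If $N\ge m$ and $i\notin S$, then $N>|S|$, so
$$H(N+1,S+i)-H(N+1,S)=-(a-\mathcal L)R-aM. \tag{6}$$
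Each right side is evaluated at $(N,S)$.

**Lemma 3.** Fix $i$ and a state $(N,S)$ with $i\notin S$. In each of the following, the set $T$ excludes $i$.

(i) Either $Y(N,S)\le\max_{S'}M(N,S')$, or some rest state $(N,T)$ satisfies $Y(N,T)\ge Y(N,S)$ and $(a-\mathcal L)Y(N,T)\le d$.

(ii) Some $T$ satisfies $Y(N,T)\le Y(N,S)$ and $(a-\mathcal L)Y(N,T)\ge d$.

(iii) If $N\ge m$ and $R(N,S)>0$, some $T$ satisfies $R(N,T)\ge R(N,S)$ and $(a-\mathcal L)R(N,T)\le-aM(N,T)$.

(iv) If $N\ge m$, some $T$ satisfies $R(N,T)\le R(N,S)$ and $(a-\mathcal L)R(N,T)\ge-aM(N,T)$, with $(N+1,T+i)$ a rest state.

*Proof.* For (i), take $T$ optimal for $(N,S)$. If $i\in T$, then $Y(N,S)\le M(N,T)$. Otherwise apply Lemma 2(a) and (5).

For (ii) and (iv), take $T+i$ optimal for $(N+1,S+i)$, and apply Lemma 2(a) with (5) and (6), respectively.

For (iii), take $T$ optimal for $(N+1,S)$. It excludes $i$ because $R(N,S)>0$. Apply Lemma 2(a) and (6). ∎

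**Lemma 4 (Comparison).** Let $u$ be a function of polynomial growth on the states with $i\notin S$. Suppose that whenever $u(N,S)>0$, some $T\not\ni i$ satisfies
$$u(N,T)\ge u(N,S)\quad\text{and}\quad(a-\mathcal L)u(N,T)\le0.$$
Then $u\le0$. The same statement holds on $\{N\ge N_0\}$, provided that $u\le0$ at level $N_0$.

*Proof.* Let $\omega(N)=(1+a/(2\lambda))^N$, so that $(a-\mathcal L)\omega>0$. If $u$ is positive somewhere, then $u/\omega$ attains a positive maximum $c$ at some $(N,S)$. It also attains this maximum at the corresponding $(N,T)$. At that state, $(a-\mathcal L)u\ge c(a-\mathcal L)\omega>0$, a contradiction. ∎

## IV. Marginal Cost Analysis

Let $t_l$ be the smallest nonnegative integer such that server $l$ is busy in every rest state with $N\ge t_l$. Lemma 6 shows that it is finite. Put
$$w_N=\sum_l\mu_l\mathbf 1_{\{N<t_l\}}.$$
At a rest state with $N$ jobs, the idle local servers have total rate at most $w_N$.

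**Theorem 1 (Marginal Costs).** There is an absolute constant $c_1\ge1$ such that, under (1), for every $\lambda<\mu$, every $i$ and every state,
$$t_i\le c_1\ell_i,\qquad |M(N,S)-(N+1)|\le c_1m,\qquad |R_i(N,S)-r_i(N)|\le c_1m .$$

The theorem follows from the four lemmas below. Lemma 5 bounds $M$ from below, and Lemma 6 bounds $t_i$ in terms of the marginal costs. Lemmas 7 and 8 bound the marginal costs in terms of the $t_l$. The estimates close because the bound in Lemma 6 is logarithmic.

**Lemma 5.** $M(N,S)\ge N+1-m$.

*Proof.* Since $M\ge0$, we need only treat $N\ge m$. Let $u(N)=\min_SM(N,S)$ for $N\ge m$, and let $u(m-1)=0$.

Take a minimizing $S$ and a set $T$ optimal for $(N+1,S)$. Then $M(N,T)\le M(N,S)$, so $T$ is also minimizing. The left side of (4) is nonpositive at $(N,T)$. Hence
$$q_N\nabla u(N)\ge d+\lambda\nabla u(N+1),\qquad q_N=b+\sum_{l\in T}\mu_l\le\mu .$$

If $\nabla u(N)\le0$ for some $N\ge m$, then all later increments are at most $-d/\lambda$. This contradicts $u\ge0$, so all increments are positive. Their infimum $s$ therefore satisfies $\mu s\ge d+\lambda s$, which gives $s\ge1$. ∎

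**Lemma 6.** Fix $i$. Let $N_0=m+\lceil\ell\rceil$ and $B=\max_SR(N_0,S)$. Then
$$t_i\le N_0+4\ell\log(2+2B/\ell)+3 .$$

*Proof.* We first note that, for any $N_1\ge m$,
$$R=0\text{ at all levels }N\ge N_1\quad\Longrightarrow\quad t_i\le N_1+2. \tag{7}$$
Indeed, suppose $(N+1,S)$ were a rest state with $i\notin S$ and $N\ge N_1+1$. Then (6) would give $H(N+1,S+i)=-aM(N,S)<0$.

Now set $h=1/(4\ell)$ and $N_1=N_0+\lceil4\ell\log(2+2B/\ell)\rceil$. Define
$$\phi(N)=\ell(\cosh x-1),\qquad x=h(N_1-N)^+ .$$
This function is nonincreasing, and $\phi(N_0)\ge B$. Its second difference at $N$ is at most $2h^2\ell\cosh x$, and $-\nabla\phi(N)\le2h\ell\cosh x$. Using (2), $\mu\le a\ell^2$ and $d\le a\ell$, we obtain for $N>N_0$
$$\mathcal L\phi\le\mathcal L_0\phi\le(2\mu h^2+2dh)\,\ell\cosh x\le a(\phi+\ell).$$

Lemma 5 gives $M\ge\ell$ at these levels, so $(a-\mathcal L)\phi\ge-aM$. By Lemma 3(iii), Lemma 4 applies to $R-\phi$ on $\{N\ge N_0\}$. Thus $R=0$ for $N\ge N_1$, and (7) finishes the proof. ∎

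Introduce
$$\epsilon=\frac m{\sqrt K}\le\frac1{32},\qquad \tau=\max\Big\{1,\max_l\frac{t_l}{\ell_l}\Big\},\qquad \theta=2e^{4\epsilon\tau},\qquad \Omega=\sum_l\mu_lt_l\min\Big\{\frac1d,\frac{t_l}\mu\Big\}.$$

Call server $l$ *small* if $\mu\mu_l\le d^2$, and *large* otherwise. A small server has $\mu_l\ell_l\le2d$, and a large one has $\ell_l\le2\sqrt{\mu/\mu_l}$. In both cases its term in $\Omega$ is at most $4\tau^2$, so
$$\Omega\le4m\tau^2. \tag{8}$$

**Lemma 7.** $M(N,S)\le N+1+\theta\Omega$.

*Proof.* Let $\bar M(N)=\max_SM(N,S)$ and $\bar M(-1)=0$. Let $p_N=(\bar M(N)-\bar M(N-1))^+$.

Take a maximizing $S$ and a set $T$ optimal for $(N,S)$. Then $T$ is also maximizing, and the left side of (4) is nonnegative at $(N,T)$. If $N=|T|$, we bound the last term of (4) by $b[\bar M(N-1)-\bar M(N)]$, using $\bar M\ge0$. Since $b+\sum_{l\in T}\mu_l\ge\mu-w_N$, we obtain
$$(\mu-w_N)p_N\le d+\lambda p_{N+1}. \tag{9}$$
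For $N\ge\max_lt_l$, this reads $\mu(p_N-1)\le\lambda(p_{N+1}-1)$. Polynomial growth then forces $p_N\le1$ at these levels.

Let $w'_N$ be the contribution of the large servers to $w_N$. Note that $\sum_l\sqrt{\mu_l/\mu}\le\epsilon$. Small servers satisfy $\mu_l\le d\sqrt{\mu_l/\mu}$, and large servers satisfy $\mu_lt_l\le2\tau\sqrt{\mu\mu_l}$. Therefore
$$w_N-w_N'\le\epsilon d\le d/2,\qquad \sum_{N\ge0}w'_N\le2\epsilon\tau\mu .$$

If $p_{N+1}\le P$ with $P\ge2$, then the right side of (9) is at most
$$(\mu-d/2)P\le(\mu-w_N+w'_N)P.$$
Since $\mu-w_N\ge b$, this gives $p_N\le(1+w'_N/b)P$. Downward induction and $\mu\le2b$ now show that $p_N\le\theta$ for all $N$.

Inserting this bound into (9) yields $\mu(p_N-1)\le\lambda(p_{N+1}-1)+\theta w_N$. By iteration,
$$p_N-1\le\frac\theta\mu\sum_{k\ge0}\Big(\frac\lambda\mu\Big)^kw_{N+k}\le\theta\sum_l\mu_l\mathbf 1_{\{N<t_l\}}\min\Big\{\frac1d,\frac{t_l}\mu\Big\}.$$
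Summing over the levels $0,\dots,N$ proves the lemma. ∎

**Lemma 8.** $y_i(N)-m\le Y_i(N,S)\le y_i(N)+m+(\theta+3)\Omega$.

*Proof.* For the lower bound, let $u=y-m-Y$. If $N\ge n$, then $Y\ge M\ge y-m$ by Lemma 5. Thus $u$ can be positive only for $N<n$. At those levels, $(a-\mathcal L)y\le(a-\mathcal L_0)y=d$, by (2) and Lemma 1. Lemmas 3(ii) and 4 give $u\le0$.

For the upper bound, let $X_s$ be the pooled queue, and define
$$f(N)=\sum_l\mu_l\frac{t_l}n\mathbf 1_{\{N<t_l\}},\qquad \chi(N)=\mathbb E_N\int_0^\infty e^{-as}f(X_s)\,ds .$$
The pooled queue is monotone in its initial state, and $f$ is nonincreasing. Hence $\chi$ is nonincreasing, and $(a-\mathcal L)\chi\ge(a-\mathcal L_0)\chi=f$.

To bound $\chi$, start the pooled queue empty and observe it at an independent exponential time of rate $a$. Its law $\pi$ satisfies
$$(a+\lambda+\mu)\pi(N)=\lambda\pi(N-1)+\mu\pi(N+1),\qquad N\ge1.$$
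Thus $\pi(N)=z(1-z)^N$, where $z\in(0,1)$ solves $\mu z^2=(d-a)z+a$. It follows that
$$z\le\frac d\mu+\sqrt{\frac a\mu}=\frac{a\ell}\mu.$$
Since also $a\ell\ge d$, we have $\pi(\{N<t\})\le a\ell\min\{1/d,t/\mu\}$. Therefore
$$\chi\le\chi(0)\le\frac\ell n\,\Omega\le3\Omega .$$

Next let $\tilde y(N)=y((N-m)^+)$. For $N\le m$ we have $\nabla\tilde y(N)=0$, and Lemma 1(b) gives $(a-\mathcal L)\tilde y\ge d$. At a rest state with $N>m$ the cloud is busy, so
$$(a-\mathcal L)\tilde y\ge d-w_N\nabla y(N-m)\ge d-f(N),$$
by (2) and Lemma 1(b),(d).

The function $\phi=\tilde y+m+\theta\Omega+\chi$ therefore satisfies $(a-\mathcal L)\phi\ge d$ at every rest state. Moreover, $\phi\ge N+1+\theta\Omega\ge M$ by Lemma 7. Wherever $Y>\phi$, the second alternative of Lemma 3(i) must hold. Lemma 4 gives $Y\le\phi$, and $\tilde y\le y$ completes the proof. ∎

*Proof of Theorem 1.* In Lemma 6, both $N_0$ and $n$ are at most $2\ell$, so $y(N_0)\le2\ell+1$. Since $R\le Y$ and $m\le\ell$, Lemma 8 and (8) give
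$$B\le C\ell\tau^2e^{4\epsilon\tau}.$$
Apply Lemma 6 and maximize over $i$:
$$\tau\le C+8\log\tau+16\epsilon\tau\le C+8\log\tau+\tau/2 .$$
As $\tau$ is finite, it is bounded by an absolute constant. Hence $\theta\le C$ and $\Omega\le Cm$. Lemmas 5, 7 and 8 now give the two remaining bounds. ∎

### A. Interpretation

The quantity $\Omega$ bounds the effect of idle local capacity on marginal costs. A slower server stays idle over a longer range of backlogs, but it wastes less capacity at each one. These effects balance, so each server contributes $O(1)$ to $\Omega$ regardless of its speed and of the load. This is why Theorem 1 needs no bound on $\mu_1/\mu_m$.

## V. Optimal Assignment Strategy

An additive approximation of $R_i$ does not by itself identify where $R_i$ vanishes. We first replace it by a bound in terms of shifted copies of $r_i$, and then deduce the threshold structure.

### A. Location of the Breakaway

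Set
$$c_2=144c_1^2,\qquad W=\lceil(2c_1+c_2)m\rceil,\qquad k_i=\lceil n_i/4\rceil .$$

Above level $k_i$, servers much faster than $i$ are busy in every rest state. To see this, suppose $t_l>k_i$ and $\mu_l\ge\mu_i$. Then
$$\ell_i/12\le t_l\le c_1\ell_l\le c_1\sqrt{\mu_i/\mu_l}\;\ell_i ,$$
so $\mu_l\le c_2\mu_i$. Consequently,
$$w_N\le c_2m\mu_i\qquad\text{for all }N\ge k_i. \tag{10}$$

**Theorem 2 (Breakaway Window).** Suppose $K\ge576W^2$ and $\lambda<\mu$. For every $i$ and every $S\not\ni i$,
$$r_i(N+W)\le R_i(N,S)\le r_i(N-W)\qquad\text{for }N\ge k_i. \tag{11}$$
Moreover, $R_i(N,S)>0$ for all $N<n_i-W$, and $t_i\le n_i+W+2$.

*Proof.* The hypothesis implies (1) and gives $n\ge\sqrt K/3\ge8W$. Thus $m\le W\le k_i$ and $k_i+W\le n/2$. Lemma 1(d) and $W\ge2c_1m$ yield
$$r(k_i+W)\le r(k_i)-c_1m,\qquad r(k_i-W)\ge r(k_i)+c_1m .$$
By Theorem 1, (11) holds at $N=k_i$.

For the upper bound, let $\phi(N)=r(N-W)$. This function is nonincreasing. For $N>k_i$, Lemmas 1(b) and 5 give
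$$(a-\mathcal L)\phi\ge-a(N-W+1)\ge-aM .$$
Lemmas 3(iii) and 4 give $R\le\phi$.

For the lower bound, let $\phi(N)=r(N+W)$. Suppose $\phi(N)>R(N,S)$ with $N>k_i$. Then $N+W<n$, so Lemma 1(b) holds with equality at $N+W$. Take $T$ from Lemma 3(iv). At $(N,T)$ the cloud is busy, and by (10) the idle servers have total rate at most
$$a+w_{N+1}\le(1+c_2m)a.$$
Using (2), $|\nabla\phi|\le1$ and Theorem 1, we find at $(N,T)$
$$(a-\mathcal L)\phi\le-a(N+W+1)+(1+c_2m)a\le-aM\le(a-\mathcal L)R .$$
Lemma 4 gives $\phi\le R$, which proves (11).

Positivity of $R$ for $k_i\le N<n-W$ follows from (11). For $N<k_i$, we have $R\ge r(k_i)-c_1m\ge r(k_i+W)>0$. Finally, (11) gives $R=0$ for $N\ge n+W$, and (7) bounds $t_i$. ∎

### B. Threshold Structure

**Theorem 3 (Optimality of Threshold Policies).** There is an absolute constant $C$ with the following property. Let $m\ge1$, let $\mu_1\ge\dots\ge\mu_m>0$ be arbitrary, and let $K\ge Cm^3$. Then, for every $0<\lambda<\mu$, a threshold policy minimizes long-run average delay among all policies for the system of Section II. Its thresholds satisfy
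$$|N^*(S)-n_{i(S)}|\le Cm ,$$
where $n_i$ is given by (3).

*Proof.* Since $W=O(m)$, we can choose $C$ so that $K\ge576W^2$ and $K>8c_2mW^2$. Fix a set $S$ that omits some local server, and let $i=i(S)$.

*Step 1: states that are not rest states.* The state $(|S|,S)$ is a rest state, because no start is possible there. Suppose that $(N+1,S)$ is not a rest state. An optimal set for it contains some $l\notin S$. Lemma 2(a),(d) gives
$$V(N+1,S)\le V(N+1,S+i)\le V(N+1,S+l)=V(N+1,S).$$
Thus $R(N,S)=0$, and Theorem 2 implies $N\ge n-W$. Conversely, $(N+1,S)$ is never a rest state when $N+1\ge n+W+2$.

*Step 2: the decision cannot reverse.* Suppose there are $N'$ and $N''\ge N'+2$ such that $(N'+1,S)$ and $(N''+1,S)$ are not rest states, while $(N+1,S)$ is a rest state for all $N'<N<N''$. By Step 1,
$$R(N',S)=R(N'',S)=0,\qquad N'\ge n-W\ge k_i.$$
Choose $N$ strictly between $N'$ and $N''$ to maximize $R(\cdot,S)$. As $R\ge0$, this is also a maximum over $[N',N'']$. Since $(N+1,S)$ is a rest state, (6) gives
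$$aM(N,S)\le\mathcal LR(N,S). \tag{12}$$

The arrival and cloud terms of $\mathcal LR(N,S)$ are nonpositive by maximality.

Consider next a server $l\in S$ with $t_l\le k_i$. Every optimal set at level $N$ contains $l$. Lemma 2(a) therefore gives
$$V(N,S-l)=V(N,S),\qquad V(N,S-l+i)=V(N,S+i).$$
Hence $R(N-1,S-l)=R(N-1,S)$, and the term of this server is also nonpositive.

The remaining servers in $S$ have total rate at most $c_2ma$, by (10). For each of them, (11) and Lemma 1(e) give
$$R(N-1,S-l)\le r(n-2W)\le\frac{4W^2a(n+1)}\mu\le\frac{4W^2(n+1)}K .$$
It follows that
$$\mathcal LR(N,S)\le\frac{4c_2mW^2}{K}\,a(n+1)<\frac{a(n+1)}2 .$$
On the other hand, Lemma 5 and $m\le W\le n/8$ give $M(N,S)\ge N+1-m\ge(n+1)/2$. This contradicts (12).

*Step 3: the policy.* By Steps 1 and 2, there is an integer
$$N^*(S)\in[\,n-W+1,\ n+W+2\,]$$
such that $(N,S)$ is a rest state exactly when $N<N^*(S)$. The corresponding threshold policy preserves $V$ at each start and stops at a rest state. By Lemma 2(b), it is optimal in the relaxed system.

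Every threshold exceeds $m$. At each start, $N-|S|\ge2$, so a waiting job is available and the job at the cloud is never moved. The policy is therefore feasible, and hence optimal, in the original system. ∎

### C. System Design Considerations

Under the hypothesis of Theorem 3, the control problem almost separates across servers. The exact dynamic program has up to $2^m$ states at each backlog level. Yet, to within $O(m)$ jobs, the threshold of a server depends only on its own rate, the arrival rate and the total capacity. Formula (3) has two simple limits.

*Fixed load.* Let $\rho=\lambda/\mu<1$ be fixed and let $K\to\infty$. Positivity of the maximum in (3) gives $n+1>d/a$. Iterating (13) of Appendix A gives $a(N+1)(1-\rho^{\,n-N})\le d$ for $N<n$. Hence
$$n_i\sim\frac{\mu-\lambda}{\mu_i}.$$
A server is started when the mean time to drain the pooled queue reaches its own mean service time.

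*Full load.* As $\lambda\uparrow\mu$, the function $\psi_i(N)$ becomes proportional to $\cosh(h(N+\tfrac12))$, where $2\mu(\cosh h-1)=\mu_i$. Letting $K\to\infty$ afterwards gives
$$n_i\sim s^*\sqrt{\mu/\mu_i},\qquad s^*\tanh s^*=1,\qquad s^*\approx1.20 .$$
Even at full load, it is optimal to leave local servers idle until a substantial queue has formed.

The crossover occurs where the two terms of $\ell_i$ agree. For $m=1$, this is $\lambda=(K+1-\sqrt{K+1})\mu_1$, which lies within $\mu_1$ of the static breakaway rate in [1]. The load at which the static policy first uses the local server thus also marks the change of scale in the dynamic threshold.

## VI. Conclusion

We proved the slow-server conjecture for long-run average delay, for any number $m$ of heterogeneous local servers and at every stable load, provided that the cloud is at least $Cm^3$ times faster than each of them. Under the same condition, the thresholds lie within $O(m)$ of the explicit values (3). Locating the breakaway window requires only $K\ge Cm^2$; the extra factor of $m$ is used to exclude reversals inside it. The conjecture for smaller $K$, and its analogue for many local servers with partial offloading, are not settled here.

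## Appendix A: Proof of Lemma 1

The recursion for $\psi$ can be written as
$$\lambda[\nabla\psi(N+1)-\nabla\psi(N)]=d\nabla\psi(N)+a\psi(N).$$
By induction, the right side is positive and increasing. Hence $\nabla\psi$ is increasing and convex, with $\nabla\psi(0)=0$, and $\psi$ grows faster than linearly. The maximum in (3) is therefore attained and positive. In particular, $n+1>d/a$ and $ay(0)\ge d$.

By the definition of $\sigma$, we have $d/a+\sigma\psi(N)\ge N+1$ for every $N$. The inequality is strict for $N<n$ and is an equality at $n$. This proves (a).

For $N<n$, the equation $\mathcal L_0\psi=a\psi$ gives $(a-\mathcal L_0)y=d$. At $N=n$, the inequality in (b) follows from $y(n+1)\le d/a+\sigma\psi(n+1)$. For $N>n$, we have $(a-\mathcal L_0)y=a(N+1)+d$. The statement for $r$ follows because $\mathcal L_0$ maps the function $N+1$ to $-d$ at every $N\ge1$. This proves (b).

The increments of $y$ increase on $[0,n]$, satisfy $\nabla y(n)\le1$ by (a), and equal $1$ beyond $n$. Thus $e(N)=1-\nabla y(N)$ lies in $[0,1]$, with $e(0)=1$ and $e(n+1)=0$. In terms of $e$, part (b) reads
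$$\mu e(N)\le\lambda e(N+1)+ay(N),\quad\text{with equality for }N<n. \tag{13}$$

Since $y\le n+1$ on $[0,n]$, downward induction gives
$$e(n+1-j)\le ja(n+1)/\mu,\qquad 0\le j\le n+1.$$
Summing over $j=1,\dots,k$ proves (e). Taking $j=n+1$ gives $n+1\ge\sqrt{\mu/a}$. Together with $n+1>d/a$, this yields $n\ge\ell/2-1\ge\ell/3$.

Summing the equalities in (13) over $N<n$, and using $y(N)\ge N+1$, gives $an^2/2\le\mu+dn$. Hence $n\le2d/a+\sqrt{2\mu/a}\le2\ell$, which proves (c).

Finally, $\nabla y$ is convex on $[0,n]$, vanishes at $0$, and is at most $1$ at $n$. This proves (d). ∎

## Appendix B: Proof of Lemma 2

We use the vanishing-discount method [14]. Let $V_\gamma$ be the optimal cost of the relaxed system at discount rate $\gamma$, with cloud idling allowed. After uniformization, value iteration from zero converges to $V_\gamma$. We claim that each iterate $v$ satisfies
$$v(N+1,S)\ge v(N,S),\qquad v(N+1,S+l)\ge v(N,S),\qquad v(N,S+l)\ge v(N,S+i)\ \ (i<l).$$
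The first inequality shows that idling the cloud is never useful.

For the event step, couple corresponding events in the two states being compared. In the first two inequalities, each event either preserves the form of the comparison or makes the states equal. In the third, couple the completions of $i$ and $l$ at rate $\mu_l$. The additional completions of $i$, at rate $\mu_i-\mu_l$, are covered by the second inequality.

For the minimization step, let $T$ be the set chosen in the state on the left. The state on the right responds as follows.

- In the first inequality, it uses $T$ if $|T|\le N$. Otherwise it uses $T-l$ for some $l\in T\setminus S$.
- In the second, it uses $T-l$.
- In the third, it uses $T$ if $i\in T$, and $T-l+i$ otherwise.

This proves the claim, so $V_\gamma$ satisfies all three inequalities.

Consequently, $V_\gamma(N,S)-V_\gamma(0,\emptyset)\ge0$. This difference is at most the expected undiscounted cost of reaching the empty state under a non-idling policy. Above level $m$, such a policy behaves as the stable pooled queue. The cost is therefore $O(1+N^2)$, with a constant that may depend on the rates but not on $\gamma$. Also,
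$$\gamma V_\gamma(0,\emptyset)=\lambda[V_\gamma(1,\emptyset)-V_\gamma(0,\emptyset)]$$
is bounded.

Along some sequence $\gamma\downarrow0$, we therefore have $V_\gamma-V_\gamma(0,\emptyset)\to V$ pointwise and $\gamma V_\gamma(0,\emptyset)\to\eta$. Each state has finitely many controls and successors. Passing to the limit in the discounted optimality equation gives (a), the first assertion of (b), (c) and (d).

By the Abelian theorem, $\eta$ is at most the upper long-run average cost of any policy. Under a policy as in (b), controls preserve $V$, and $dN+\mathcal LV=\eta$ between controls. Dynkin's formula and $V\ge0$ show that its average cost is at most $\eta$. Hence $\eta$ is the optimal average cost, and the policy attains it. ∎
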